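# A Trichotomy for Quantum Least Squares with Local Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with data of bounded Frobenius norm has been dequantized, whereas least squares with an arbitrary sparse penalty matrix is BQP-hard. We classify the penalties in between. Fix a finite family of local stencils that includes the ridge term, and build the penalty by placing weighted copies of them on arbitrary tuples of variables. The task is to sample from the solution state, given sampling access to the data and local access to the penalty. Let $K$ bound the conditioning, the sparsity, the Frobenius norm of the data, the inverse norm of the solution and the logarithm of the dimension. The quantum cost is always $\mathrm{poly}(K)$. We prove that, at constant error, the classical query complexity is $K^{O(1)}$, $K^{\Theta(\log K)}$ or $2^{K^{\Theta(1)}}$, and that the problem is BQP-complete in the last case. A linear-algebraic test on the stencils decides which case holds. The query lower bounds are unconditional and need only one data point.

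We also treat sparse designs with two nonzero entries per row. For these, weighted least squares has a polynomial classical algorithm. Generalized least squares with a sparse covariance matrix of condition number $\kappa_\Omega$ has classical query complexity $K^{\Theta(\sqrt{\kappa_\Omega}\log K)}$, for $\kappa_\Omega$ between $2$ and a fixed power of $K$.

## 1 Introduction

Linear regression with general $\ell_2$-regularization looks for the vector $x\in\mathbb R^d$ that minimizes
$$\|Ax-b\|^2+\lambda\|Lx\|^2 .$$
Here $A$ holds the data, and the penalty matrix $L$ expresses prior knowledge about $x$. Chakraborty, Morolia and Peduri [CMP23] gave quantum algorithms that prepare the state $|x\rangle$ for this problem and for its weighted and generalized variants. On suitable inputs, their cost is polylogarithmic in $d$.

The size of the resulting speedup is understood in two extreme cases. If $L=I$ and $\|A\|_F$ is small, a classical algorithm with sampling access to $A$ is only polynomially slower [GST22]. If $L$ is an arbitrary sparse matrix, it can encode any quantum computation [HHL09].

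The last section of [CMP23] raises the possibility that the classical algorithms extend from ridge regression to general penalties. Applying them to the stacked matrix $\binom{A}{\sqrt\lambda L}$ does not achieve this. Their cost is polynomial in the ratio of the Frobenius norm to the smallest singular value, which is at least $\sqrt d$ for a matrix of full column rank.

Penalties used in practice are seldom arbitrary. They repeat a few local patterns, such as first or second differences, over a graph or a mesh. In this paper we determine, for every finite set of patterns, whether the quantum speedup is at most polynomial, quasi-polynomial or exponential.

**Organization of the paper:** The rest of this section defines the penalties (Section 1.1), reviews earlier work (Section 1.2) and summarizes the results (Section 1.3). Section 2 fixes the input model. Section 3 develops the tools for the algorithms and for the lower bounds. Section 4 proves the main theorems, and Section 5 lists open problems. Two routine proofs are deferred to Appendix A.

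### 1.1 Linear regression with local $\ell_2$-regularization

**Definition 1 (Stencils and penalties).** A *stencil* is a rational matrix $S$ with no zero column. Its *form* is $Q=S^TS$. A *family* $\Gamma$ is a finite set of stencils that contains the $1\times1$ ridge stencil $(1)$.

A *$\Gamma$-penalty* is a matrix $L$ obtained by stacking blocks $\sqrt{w_e}\,S_eP_e$, and possibly zero rows. Here $w_e>0$, $S_e\in\Gamma$, and $P_e$ selects an ordered tuple of distinct coordinates. Thus
$$\|Lx\|^2=\sum_e w_e\,Q_e(P_ex).$$

We absorb $\lambda$ into the weights. The classification rests on two properties of a form.

**Definition 2 (Types).** A form $Q$ is *binary* if $\ker Q$ has a basis, possibly empty, of vectors with pairwise disjoint supports. These supports are the *classes* of $Q$. A binary form is *coupled* if $Q_{uv}\neq0$ for some class $C$, some $u\in C$ and some $v\notin C$. A family has

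- **type I** if all its forms are binary and none is coupled;
- **type II** if all its forms are binary and at least one is coupled;
- **type III** if at least one of its forms is not binary.

The classes are the minimal supports of nonzero kernel vectors, so they are determined by $Q$. Each has at least two elements, because a stencil has no zero column.

Type I covers ridge regression, every row $\alpha y_1+\alpha'y_2$, and every positive definite form. It also covers every form whose kernel is spanned by one vector of full support. An example is a finite element stiffness matrix for scalar diffusion, which need not be diagonally dominant. Type II appears when a difference is correlated with another variable or with a disjoint difference. Every stencil that consists of a single row with three or more nonzero entries gives type III.

### 1.2 Prior work

Quantum least squares in the block-encoding framework was developed in [CGJ19, GSLW19, CMP23]. The underlying linear systems solvers have since been made optimal in several senses [BHK26, GJL26]. We need only the fact that these algorithms have polynomial cost.

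Following Tang [Tan19], low-rank regression and ridge regression were dequantized [CGL+20, GST22]. The polynomial gap that remains in that regime is studied in [CHKO26]. For general sparse matrices, classical methods take time exponential in the condition number [GLG22]. Exponential lower bounds were proved for sparse matrix functions by Montanaro and Shao [MS24], and for sampling from the solution of a sparse system by Grønlund and Larsen [GL24]. These bounds place no restriction on the local form of the equations.

The closest earlier result is due to Andoni, Krauthgamer and Pogrow [AKP19]. They estimate one coordinate of the solution of a sparse, well-conditioned, symmetric diagonally dominant system in polylogarithmic time, with error relative to $\|x\|_\infty$. They show that this is impossible for general positive definite systems, and they leave $\ell_2$-sampling open. In the different setting of nearly linear time solvers, rows with two nonzero entries are known to be tractable [DS08], while slightly richer structures are as hard as general systems [KZ17].

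Our classification is modelled on those of Schaefer [Sch78] and of Cubitt and Montanaro [CM16]. To our knowledge, no such classification of quantum speedups was known for least squares.

Several of our tools are borrowed.

- The samplers of Section 3.1 and their closure properties are a reformulation of Stahlke's path sampling [Sta14], which builds on [VdN11]. That work estimates expectation values and does not sample outputs. Our sampling step uses an exchangeability argument of the kind found in pseudo-marginal Monte Carlo [AR09].
- Comparing each local form with a graph Laplacian is the idea behind the preconditioners of [BHV08].
- Extrapolation from an accessible parameter range is familiar from error mitigation [TBG17] and approximation theory [DT19].
- Expressing one local cost function by others is standard for valued constraints [CCJK06], and the history-state encoding of circuits follows [HHL09].

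### 1.3 Our contributions

Our main result, Theorem 20, is summarized in Table 1. The parameter $K$ and the input model are specified in Definition 3. The tuples and weights are arbitrary subject to the bounds in that definition, the dimension may be as large as $2^K$, and implied constants depend on $\Gamma$.

| Type | Example of a form | Quantum cost | Classical queries |
|---|---|---|---|
| I | $(y_1-y_2)^2+(y_1-2y_2+y_3)^2$ | $K^{O(1)}$ | $K^{O(1)}$ |
| II | $(y_1-y_2-y_3)^2+y_3^2$ | $K^{O(1)}$ | $K^{\Theta(\log K)}$ |
| III | $(y_1-2y_2+y_3)^2$ | $K^{O(1)}$ | $2^{K^{\Theta(1)}}$, and BQP-complete |

*Table 1: Cost of sampling from the solution with error $1/10$. The classical upper bounds also bound the running time.*

For stencil penalties, therefore, the dequantization suggested in [CMP23] exists exactly for families of type I. Type II families give a speedup that is provably superpolynomial and provably at most quasi-polynomial.

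Theorem 21 treats weighted and generalized least squares for sparse designs with two nonzero entries per row, such as pairwise comparisons. Weights leave the problem classically easy. Correlations between pairs of observations already give a superpolynomial speedup when $\kappa_\Omega=2$, and we find the exponent up to a constant factor as $\kappa_\Omega$ grows.

The algorithms start from a random walk for matrices with two nonzero entries per row. Its variance does not grow with its length, whatever the coefficients are. A type I form lies on a line through such matrices, and we reach it by extrapolation at polynomial cost. A type II form is only spectrally equivalent to such a matrix, and preconditioning loses a polynomial factor in each of $O(\log K)$ iterations.

The main lower bound shows that this loss is unavoidable. Consider a function on a large box in $\mathbb Z^n$. Its average finite difference in direction $h$ is nearly linear in $h$. So the averages along the rows of a Hadamard matrix are the Hadamard transform of the averages along the axes. A coupled stencil can write and read these averages, and the signal decays by a factor that does not depend on $n$. With $n=K^{\Theta(1)}$ and $\Theta(\log K)$ stages, we can run Forrelation on $\Theta(\log^2K)$ qubits.

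## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. We identify a symmetric matrix $M$ with its form $M(y)=y^TMy$, and put $\|y\|_M=M(y)^{1/2}$. The restriction of $y$ to a set $J$ of coordinates is $y_J$.

For $x\neq0$, the distribution $\mathcal D_x(j)=x_j^2/\|x\|^2$ is the outcome of measuring $|x\rangle$. We use the standard bound
$$d_{\rm TV}(\mathcal D_x,\mathcal D_y)\le 2\|x-y\|/\|x\|. \tag{1}$$

### 2.2 Input Models

*Sampling access* to a vector $v$ allows one to read entries, read $\|v\|$, and draw from $\mathcal D_v$. Sampling access to a matrix means sampling access to each row and to the vector of row norms. The data structure of [KP17] provides both, and quantum algorithms query it in superposition.

*Local access* to a penalty returns the blocks that contain a given variable, or the block that contains a given row. A block is described by its stencil, weight, tuple and row indices. Classical running time counts queries and real arithmetic operations.

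**Definition 3 (Regularized least squares).** An instance of $\mathrm{RLS}_\Gamma(K,\delta)$ consists of $A,b,c$ with sampling access and a $\Gamma$-penalty $L$ with local access. Let $x$ minimize
$$\|Ax-b\|^2+\|Lx-c\|^2 .$$
The promises are:

1. $\|A\|_F\le K$ and $\|b\|,\|c\|\le1$.
2. All weights are at most $K$, each variable lies in at most $K$ blocks, and all indices have at most $K$ bits.
3. $A^TA+L^TL\succeq I/K$ and $\|x\|\ge1/K$.

The task is to output an index whose distribution is within total variation distance $\delta$ of $\mathcal D_x$.

Tikhonov regularization is the case $c=0$. Taking $A=0$ gives sparse least squares with rows from $\Gamma$.

In the *decision version*, $K$ is given in unary. The local access oracle, the cells of the data structures and membership in a set $J$ are given by Boolean circuits. One must decide whether $\mathcal D_x(J)\ge2/3$ or $\mathcal D_x(J)\le1/3$. Throughout, BQP denotes the class of promise problems.

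### 2.3 Quantum Algorithms and Forrelation

**Lemma 4 (Quantum upper bound).** For every $\Gamma$, a state $\delta$-close to $|x\rangle$ can be prepared at cost $\mathrm{poly}(K,\log(1/\delta))$. The decision version is in BQP.

*Proof.* The stacked matrix $\binom AL$ has a block-encoding with normalization $\mathrm{poly}(K)$ [CMP23, Sections 2.2 and 3.1]. Its singular values are at least $K^{-1/2}$, so singular value transformation block-encodes its pseudoinverse with polynomial normalization and cost [GSLW19]. Apply this to the state proportional to $(b,c)$. Since $\|x\|\ge1/K$, the success amplitude is $1/\mathrm{poly}(K)$, and amplitude amplification finishes the proof. ∎

For $f,g:\{0,1\}^\nu\to\{\pm1\}$, let $D_f,D_g$ be the corresponding diagonal matrices, and put
$$\Phi(f,g)=\langle0|H^{\otimes\nu}D_gH^{\otimes\nu}D_fH^{\otimes\nu}|0\rangle .$$

**Theorem 5 (Forrelation, [AA18]).** A randomized algorithm that distinguishes $\Phi\ge3/5$ from $|\Phi|\le1/100$ with probability at least $2/3$ makes $\Omega(2^{\nu/2}/\nu)$ queries to $f$ and $g$.

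## 3 Algorithmic Primitives

Sections 3.1 and 3.2 contain the tools for the classical algorithms. Sections 3.3 and 3.4 contain those for the lower bounds.

### 3.1 Arithmetic with Samplers

Samplers play the role that block-encodings play in the quantum algorithm.

**Definition 6 (Sampler).** A *$\tau$-sampler* for a matrix $X$ is a pair of randomized procedures described by numbers $p(i,j,t)\ge0$. Here $t$ ranges over a countable set of nonzero reals, and $\sum_t t\,p(i,j,t)=X_{ij}$.

- $\mathsf{Row}(i)$ returns $(j,t)$ with probability $p(i,j,t)$.
- $\mathsf{Col}(j)$ returns $(i,t)$ with probability $p(i,j,t)\,t^2/\tau^2$.

With the remaining probability a procedure *fails*, which counts as $t=0$. The *cost* is the largest expected running time over all inputs. A vector is a matrix with one column.

**Lemma 7 (Arithmetic with samplers).**

1. A vector $v$ with sampling access has a $\|v\|$-sampler of cost $O(1)$.
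2. Suppose $X$ has at most $s$ nonzero entries in each row and column, each of absolute value at most $h$. Then $X$ has an $sh$-sampler, whose cost is that of listing a row or column.
3. If $X$ has a $\tau$-sampler, then so does $X^T$.
4. If $X$ and $Y$ have $\tau$- and $\tau'$-samplers, then $XY$ has a $\tau\tau'$-sampler. The costs add.
5. If each $X_k$ has a $\tau_k$-sampler, then $\sum_k\alpha_kX_k$ has a $\tau$-sampler with $\tau=\sum_k|\alpha_k|\tau_k$. It calls the $k$-th sampler with probability $|\alpha_k|\tau_k/\tau$.
6. A $\tau$-sampler for a scalar gives an unbiased estimate with second moment at most $\tau^2$.

The proof is in Appendix A.

A sampler for a vector $v$ gives only noisy estimates of its entries, and the probability that $\mathsf{Col}$ returns a given index is unknown. Ordinary rejection sampling is therefore unavailable. The next lemma replaces it.

**Lemma 8 (Sampling from a vector).** Suppose $v$ has a $\tau$-sampler of cost $T$, and $\|v\|\ge\beta$. Then one can sample within distance $\delta$ of $\mathcal D_v$ in expected time $O(T\tau^4/(\delta\beta^4))$.

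*Proof.* Let $k=\lceil\tau^2/(\delta\beta^2)\rceil$. In one trial, call $\mathsf{Col}$ to get $(i,t_1)$, and reject if it fails. Then call $\mathsf{Row}(i)$ independently $k-1$ times to get $t_2,\dots,t_k$. Output $i$ with probability
$$\frac{(t_1+\dots+t_k)^2}{k\,(t_1^2+\dots+t_k^2)}\le1 .$$
Repeat until a trial produces an output.

Fix $i$, and let $W_1,\dots,W_k$ be independent values of $\mathsf{Row}(i)$. They have mean $v_i$ and some variance $\sigma_i^2$. With the convention $0/0=0$, a trial outputs $i$ with probability
$$\frac1{\tau^2}\,\mathbb E\left[W_1^2\,\frac{(\sum_lW_l)^2}{k\sum_lW_l^2}\right]
=\frac{\mathbb E(\sum_lW_l)^2}{\tau^2k^2}
=\frac{v_i^2+\sigma_i^2/k}{\tau^2}.$$
The first equality holds because, by symmetry, $W_1^2$ may be replaced by $\frac1k\sum_lW_l^2$.

The probabilities of $\mathsf{Col}$ sum to at most one, so $\sum_i(v_i^2+\sigma_i^2)\le\tau^2$. The output distribution is therefore a mixture in which $\mathcal D_v$ has weight at least $1/(1+\delta)$. Each trial succeeds with probability at least $\beta^2/\tau^2$. ∎

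### 3.2 Matrix Inversion using Samplers

Call a matrix *two-sparse* if every row has at most two nonzero entries.

**Lemma 9 (Two-sparse matrices).** Let $B$ be two-sparse, with squared column norms at most $\omega$. Suppose the rows that meet a given column can be listed in time $T$. Then for every $\mu>0$, the matrix $(B^TB+\mu I)^{-1}$ has a $(1/\mu)$-sampler of cost $O(T(1+\omega/\mu))$.

*Proof.* We first construct a $1$-sampler for $X=I-B^TB/\omega$.

$\mathsf{Row}(i)$ picks row $e$ with probability $B_{ei}^2/\omega$. If $e$ has a second nonzero entry, in column $j$, it returns $(j,-B_{ej}/B_{ei})$. If $e$ has no second entry, it fails. If no row is picked, it returns $(i,1)$. The expected value attached to $j\neq i$ is $-\sum_eB_{ei}B_{ej}/\omega=X_{ij}$. The expected value attached to $i$ is $1-\sum_eB_{ei}^2/\omega=X_{ii}$.

$\mathsf{Col}(j)$ picks row $e$ with probability $B_{ej}^2/\omega$. It returns $(i,-B_{ej}/B_{ei})$ if $e$ has a second nonzero entry in column $i$, and fails otherwise. If no row is picked, it returns $(j,1)$. These are the required probabilities, because
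$$\frac{B_{ei}^2}{\omega}\left(\frac{B_{ej}}{B_{ei}}\right)^2=\frac{B_{ej}^2}{\omega}.$$

By Cauchy–Schwarz on each row, $0\preceq B^TB\preceq2\omega I$. Hence $\|X\|\le1$ and
$$(B^TB+\mu I)^{-1}=\sum_{k\ge0}\frac{\omega^k}{(\omega+\mu)^{k+1}}X^k .$$
Every power of $X$ has a $1$-sampler, and the coefficients sum to $1/\mu$. In Lemma 7(5) the index $k$ is geometric with mean $\omega/\mu$. ∎

We have two ways to pass from a matrix $M_0$ that we can invert to a comparable matrix $M$. Both assume that
$$\theta M_0\preceq M\preceq M_0,\qquad M_0\succeq\mu I,\qquad \theta,\mu,\varepsilon\in(0,\tfrac12]. \tag{2}$$

**Lemma 10 (Inversion by preconditioning).** Assume (2), and suppose $M$ and $M_0^{-1}$ have samplers with parameter and cost at most $R\ge2$. Then $M^{-1}$ is $\varepsilon$-close to a matrix that has a sampler with parameter and cost $R^{O(m)}$, where $m=O(\theta^{-1/2}\log\frac1{\theta\mu\varepsilon})$.

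*Proof.* Let $T_m$ be the Chebyshev polynomial, and define the polynomial $P$ by
$$1-\xi P(\xi)=T_m\!\left(\tfrac{1+\theta-2\xi}{1-\theta}\right)\Big/\,T_m\!\left(\tfrac{1+\theta}{1-\theta}\right).$$
On $[\theta,1]$ we have $|P(\xi)-1/\xi|\le2\theta^{-1}e^{-2m\sqrt\theta}$. The absolute values of the coefficients of $T_m$ sum to at most $3^m$, and those of its argument sum to at most $7$. So those of $P$ sum to at most $21^m$.

The matrix $Y=M_0^{-1/2}MM_0^{-1/2}$ has spectrum in $[\theta,1]$. Hence
$$P(M_0^{-1}M)M_0^{-1}=M_0^{-1/2}P(Y)M_0^{-1/2}$$
is within $2(\theta\mu)^{-1}e^{-2m\sqrt\theta}$ of $M^{-1}$. Apply Lemma 7 to the left-hand side. ∎

**Lemma 11 (Inversion by extrapolation).** Assume (2). Put $M_z=(1-z)M_0+zM$, and let $z_*\in(0,1]$. For some $m=O(\theta^{-1}\log\frac1{\theta\mu\varepsilon})$ there are explicit $z_0,\dots,z_m\in[0,z_*]$ and $\alpha_0,\dots,\alpha_m$ such that
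$$\Big\|M^{-1}-\sum_i\alpha_iM_{z_i}^{-1}\Big\|\le\varepsilon,\qquad\sum_i|\alpha_i|\le(2e/z_*)^m .$$

*Proof.* Take $z_i=iz_*/m$ and the Lagrange weights $\alpha_i=\prod_{l\ne i}\frac{1-z_l}{z_i-z_l}$. Then $|\alpha_i|\le(m/z_*)^m/(i!\,(m-i)!)$. Summing gives at most $(2m/z_*)^m/m!\le(2e/z_*)^m$.

Fix $\xi\in[0,1-\theta]$. The function
$$z\mapsto\frac1{1-z\xi}\left(1-\prod_{i=0}^m\frac{\xi(z-z_i)}{1-z_i\xi}\right)$$
is a polynomial of degree at most $m$, since for $\xi>0$ the bracket vanishes at $z=1/\xi$. It agrees with $1/(1-z\xi)$ at the nodes. Evaluating it at $z=1$ gives
$$\left|\frac1{1-\xi}-\sum_i\frac{\alpha_i}{1-z_i\xi}\right|=\frac1{1-\xi}\prod_i\frac{\xi(1-z_i)}{1-z_i\xi}\le\frac{(1-\theta)^{m+1}}\theta .$$

Now $M_z=M_0^{1/2}(I-zX)M_0^{1/2}$, where $X=I-M_0^{-1/2}MM_0^{-1/2}$ has spectrum in $[0,1-\theta]$. The operator error is therefore at most $(1-\theta)^{m+1}/(\theta\mu)$. ∎

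Lemma 11 never multiplies two inverses. This is what makes its cost polynomial.

**Lemma 12 (Inverting a penalty).** Let $L$ be a $\Gamma$-penalty that satisfies promise 2 of Definition 3. Let $\mu,\varepsilon\in(0,\frac12]$, $M=L^TL+\mu I$ and $R=K/(\mu\varepsilon)$. Then $M^{-1}$ is $\varepsilon$-close to a matrix that has a sampler with parameter and cost

- $R^{O(1)}$ if $\Gamma$ has type I;
- $R^{O(\log R)}$ if $\Gamma$ has type II;
- $2^{R^{O(1)}}$ if $\Gamma$ has type III.

*Proof.* By Lemma 7, $M$ has a sampler with parameter and cost $\mathrm{poly}(K)$, and $\|M\|=O(K^2)$. For type III, apply Lemma 10 with $M_0$ a multiple of the identity.

Now let $Q$ be binary, and let $Z$ be the set of coordinates in no class. Let $g$ equal the kernel basis vector on each class, and set $g_u=1$ on $Z$. Write $u\sim v$ if $u$ and $v$ lie in the same class or both lie in $Z$. Define
$$Q^\circ(y)=C\Big(\sum_{u<v,\ u\sim v}\big(y_u/g_u-y_v/g_v\big)^2+\sum_{u\in Z}y_u^2\Big). \tag{3}$$
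The forms $Q$ and $Q^\circ$ have the same kernel. So there are constants $C$ and $\theta\le\frac12$, depending only on $\Gamma$, with $\theta Q^\circ\preceq Q\preceq Q^\circ$.

Obtain $M_0$ from $M$ by replacing each $Q_e$ with $Q_e^\circ$. Then (2) holds. Moreover $M_0=B^TB+\mu I$ for a two-sparse $B$ with squared column norms $O(K^2)$, whose columns can be listed by local access. Lemmas 9 and 10 give the bound for type II.

Suppose finally that $Q$ is not coupled. Then $Q$ is block diagonal with respect to the classes and $Z$. On a class, in the coordinates $y_u/g_u$, its matrix is symmetric with zero row sums. That block therefore equals
$$-\sum_{u<v}g_ug_vQ_{uv}\,(y_u/g_u-y_v/g_v)^2 .$$
On $Z$, the squares in (3) span all quadratic forms. Thus $Q$ is a real linear combination of the squares in (3).

Each of these squares has a positive coefficient in $Q^\circ$. So there is a constant $z_*>0$ such that $(1-z)Q^\circ+zQ$ is a nonnegative combination of them for all $z\in[0,z_*]$. For a type I family, Lemma 9 then applies to every $M_z$ with $z\in[0,z_*]$. Lemma 11 has $m=O(\log R)$ and $\sum_i|\alpha_i|=R^{O(1)}$, and Lemma 7(5) completes the proof. ∎

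### 3.3 Simulating One Penalty by Another

Let $\mathcal F$ be a finite set of positive semidefinite forms. An *$\mathcal F$-system* is a form $M(y)=\sum_ew_eF_e(P_ey)$ with $F_e\in\mathcal F$ and $w_e>0$. Thus the $\Gamma$-systems are the matrices $L^TL$.

A system has *size* $K$ if its weights lie in $[1/K,K]$, each variable occurs in at most $K$ terms, labels have at most $K$ bits, and $M\succeq I/K$. We repeatedly use the fact that $M^{-1}a$ minimizes $M(y)-2a^Ty$.

The transformations below are *local*. Each new variable or term is labelled by the old variable or term that it comes from, together with a counter. A query to the new system can then be answered in polynomial time with $O(1)$ queries to the old one. An unused variable label carries only a ridge term, and an unused row label indexes a zero row.

**Definition 13 (Expressible forms).** $\Gamma$ *expresses* a form $F(y)$ if there are fixed $\Gamma$-systems $G(y,y')$ and $G'(y,y')$, possibly empty, such that for every $y$ the equation $G'(y,y')=0$ has a solution $y'$, and
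$$F(y)=\min\{G(y,y'):G'(y,y')=0\}.$$

For $\gamma,\rho>0$, define the *coupled difference*
$$F_{\gamma,\rho}(y_1,y_2,z)=(y_1-y_2-\gamma z)^2+\rho z^2 .$$

**Lemma 14 (What the hard families express).** A type II family expresses $F_{\gamma,\rho}$ for some $\gamma,\rho>0$. A type III family expresses the square of every rational linear form.

*Proof.* Call a linear relation *definable* if it is a coordinate projection of the kernel of a $\Gamma$-system. Definable relations are closed under conjunction and existential quantification. They include $y=0$, by the ridge stencil.

*Type II.* Choose $Q$, a class $C$, $u\in C$ and $v\notin C$ with $Q_{uv}\ne0$. Let $g$ be the kernel vector with support $C$ and $g_u=1$. For $j\in C\setminus\{u\}$, projecting $\ker Q$ onto the coordinates $(u,j)$ defines the relation $p=g_jy$. Using this twice with the same $p$ defines equality.

Let $G$ be $Q(y')$, on a tuple $y'$ of auxiliary variables. Let $G'$, which has further auxiliary variables, enforce
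$$y'_u=y_1,\qquad y'_j=g_jy_2\ \ (j\in C\setminus\{u\}),\qquad y'_v=z,\qquad y'_j=0\ \text{ otherwise}.$$
Then $y'=y_2g+(y_1-y_2)e_u+ze_v$. Since $Qg=0$, the expressed form is
$$Q_{uu}(y_1-y_2)^2+2Q_{uv}(y_1-y_2)z+Q_{vv}z^2 .$$
Divide by $Q_{uu}$, add $z^2$, and exchange $y_1$ and $y_2$ if necessary. This gives $F_{\gamma,\rho}$ with $\gamma=|Q_{uv}|/Q_{uu}$ and $\rho=1+Q_{vv}/Q_{uu}-\gamma^2\ge1$.

*Type III.* Let $Q$ be not binary, and put $V=\ker Q$. Like any subspace, $V^\perp$ is spanned by its nonzero vectors of minimal support.

Suppose all of these had support of size at most two. Then $V$ would be cut out by equations $y_u=0$ and $y_u=ty_v$ with $t\ne0$. Each connected component of the graph of these equations would carry a solution space of dimension at most one. So $Q$ would be binary, a contradiction.

Hence some $\alpha\in V^\perp$ of minimal support has at least three nonzero entries. By minimality, the projection of $V$ onto that support is the hyperplane $\alpha^Ty=0$. Setting all but three of the variables to zero defines
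$$\alpha_1y_1+\alpha_2y_2+\alpha_3y_3=0,\qquad\alpha_1\alpha_2\alpha_3\ne0 .$$
Setting one more to zero defines $\alpha_ip+\alpha_3y=0$ for $i=1,2$. Now $y_3=y_1+y_2$ holds if and only if there are $p_1,p_2$ with
$$\alpha_1p_1+\alpha_3y_1=0,\qquad\alpha_2p_2+\alpha_3y_2=0,\qquad\alpha_1p_1+\alpha_2p_2+\alpha_3y_3=0 .$$
So addition is definable. Addition and zero give equality, then integer multiples, and then every rational equation $\ell(y)=0$.

If $G$ defines $\ell(y)=0$, then $\min_{y'}G(y,y')$ is a positive semidefinite form with kernel $\ker\ell$. It is therefore a positive multiple of $\ell^2$. Rescale $G$ and take $G'=0$. ∎

**Lemma 15 (Replacing expressible forms).** Suppose $\Gamma$ expresses every form in $\mathcal F$. Let $M$ be an $\mathcal F$-system of size $K_0$, and let $\varepsilon\in(0,1]$. A local transformation produces a $\Gamma$-system $\widetilde M$ of size $\mathrm{poly}(K_0/\varepsilon)$, with additional variables, such that the block of $\widetilde M^{-1}$ on the old variables is $\varepsilon$-close to $M^{-1}$.

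The proof is in Appendix A. The next lemma makes a weak signal visible in a single sample.

**Lemma 16 (Readout).** Fix a stencil whose form $Q$ has a nonzero kernel. Let $M$ be a system of size $K_0$, let $a$ be a unit vector, let $J$ be an efficiently recognizable set of variables, and let $\beta\in[1/K_0,K_0]$. By locally adding copies of $Q$ and ridge terms, we obtain a system $M'$ of size $\mathrm{poly}(K_0)$, a new variable $*$ and a set $J'$ with the following property. For $a'=a+e_*$ and $x=M'^{-1}a'$,
$$\|(M^{-1}a)_J\|\ge4\beta\ \Rightarrow\ \mathcal D_x(J')\ge\tfrac89,\qquad\|(M^{-1}a)_J\|\le\tfrac\beta4\ \Rightarrow\ \mathcal D_x(J')\le\tfrac1{17}.$$

*Proof.* Let $g$ be a kernel vector of $Q$ with minimal support. Order and scale its coordinates so that $g_1=1$, and put $\sigma=\|g\|^2-1>0$. Add ridge terms to $Q$ outside the support of $g$. The resulting form $\widehat Q$ has kernel $\mathbb Rg$, so $\widehat Q(u)=\Omega(\|u-u_1g\|^2)$.

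Let $R=\lceil K_0^2/(\sigma\beta^2)\rceil$. To each $j\in J$ attach $R$ copies of $\widehat Q$, each with first variable $j$ and all other variables new. Let $J'$ be the set of these new variables. Finally, add the variable $*$ with a ridge term of weight $1/(\beta\sqrt{\sigma R})$.

Put $y=M^{-1}a$. The minimizer $x$ equals $y$ on the old variables and $y_jg$ on each copy attached to $j$, and $x_*=\beta\sqrt{\sigma R}$. Its squared norm on $J'$ is $\sigma R\|y_J\|^2$. Since $\|y\|^2\le K_0^2\le\sigma R\beta^2$, its squared norm elsewhere lies between $\sigma R\beta^2$ and $2\sigma R\beta^2$. Both implications follow.

It remains to bound the size. Suppose $M'(v)\le1$. The old variables of $v$ have squared norm at most $K_0$, and $v_*^2\le\mathrm{poly}(K_0)$. Summing $\|u\|^2\le2\|u-u_1g\|^2+2u_1^2\|g\|^2$ over the copies bounds the remaining variables by $O(RK_0)$. So $M'\succeq I/\mathrm{poly}(K_0)$. The other conditions are immediate. ∎

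### 3.4 Hadamard Transforms from Coupled Differences

Fix $\gamma,\rho_0>0$. Constants in this subsection may depend on them. Let $0<\rho\le\rho_0$ and $\mathcal F_\rho=\{F_{\gamma,\rho},\,y^2\}$.

Let $q\ge2$ be an integer and $n=q^2$. A *layer* is an orthogonal $D\times D$ matrix that is block diagonal for a known partition of the coordinates into sets of size $n$, with all entries inside the blocks equal to $\pm1/q$.

**Lemma 17 (Applying layers).** Let $U_1,\dots,U_k$ be layers and $\varepsilon\in(0,1]$. There is an $\mathcal F_\rho$-system $M$ of size $\mathrm{poly}(n,k,\log D,1/\rho,1/\varepsilon)$, a unit vector $a$, a set $J$ and a number $\zeta$ such that
$$\Big|\,\|(M^{-1}a)_J\|-\zeta\,|\langle0|U_k\cdots U_1|0\rangle|\,\Big|\le\varepsilon,\qquad\frac{e^{-2k\sqrt\rho/\gamma}}{2\rho(k+1)}\le\zeta\le\frac1{2\rho}.$$
The objects $a$, $J$ and $\zeta$ do not depend on the entries of the layers. A local query to $M$ depends on at most two blocks of the layers.

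*Proof.* **Step 1: an ideal problem.** For $z_0,\dots,z_k,v_1,\dots,v_k\in\mathbb R^D$, put
$$E(z,v)=\sum_{\ell=1}^k\Big(\|qv_\ell-\gamma z_{\ell-1}\|^2+\|qU_\ell v_\ell-\gamma z_\ell\|^2\Big)+2\rho\sum_{\ell=0}^k\|z_\ell\|^2 .$$
From now on $(z,v)$ is the minimizer of $E-2z_{0,0}$, where $z_{\ell,i}$ is coordinate $i$ of $z_\ell$. At the minimizer $E=z_{0,0}$, and $E\ge2\rho\|z\|^2$. Also $qv_\ell=\frac\gamma2(z_{\ell-1}+U_\ell^Tz_\ell)$. Therefore
$$\|z\|\le\frac1{2\rho},\qquad E\le\frac1{2\rho},\qquad\|v\|\le\frac\gamma{2\rho}. \tag{4}$$

Eliminating $v$ turns the first sum in $E$ into $\frac{\gamma^2}2\sum_\ell\|z_\ell-U_\ell z_{\ell-1}\|^2$. It follows that $z_\ell=\zeta_\ell\,U_\ell\cdots U_1|0\rangle$, where
$$\big(\tfrac{\gamma^2}2\Delta+2\rho I\big)(\zeta_0,\dots,\zeta_k)^T=(1,0,\dots,0)^T$$
and $\Delta$ is the Laplacian of the path on $\{0,\dots,k\}$.

The equations for $\ell\ge1$ give $\zeta_\ell\propto\cosh((k+\frac12-\ell)\vartheta)$, where $\cosh\vartheta=1+2\rho/\gamma^2$. In particular $\vartheta\le2\sqrt\rho/\gamma$. Summing all the equations gives $2\rho\sum_\ell\zeta_\ell=1$. Hence all $\zeta_\ell$ are positive, $\zeta_0\ge1/(2\rho(k+1))$ and $\zeta_k\ge e^{-k\vartheta}\zeta_0$. We take $\zeta=\zeta_k$.

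A *cell* is a pair $(\ell,B)$, where $B$ is a set in the partition for $U_\ell$. Identify $B$ with $\{1,\dots,n\}$. The cell has $2n$ *ports*, each with a direction $h\in\mathbb Z^n$:

- for $i\in B$, the input port $(\ell-1,i)$, with $h=qe_i$;
- for $i\in B$, the output port $(\ell,i)$, with $h\in\{\pm1\}^n$ equal to $q$ times row $i$ of the block.

The residual at port $\pi$ of this cell is $r_\pi=\langle h_\pi,(v_\ell)_B\rangle-\gamma z_\pi$. The first sum in $E$ is the sum of $r_\pi^2$ over all cells and their ports. Optimality in $v$ gives, in every cell,
$$\sum_\pi r_\pi h_\pi=0. \tag{5}$$

**Step 2: the system.** Let $m\ge2nq$ be an integer and let $\mu>0$. Both are chosen below. Put $\Lambda=\{1,\dots,m\}^n$ and $\Lambda^+=\{1-q,\dots,m+q\}^n$. The variables are $Z_{\ell,i}(p)$ for $p\in\Lambda$ and, for each cell, a potential $\varphi(p)$ for $p\in\Lambda^+$.

Write $\nabla_h\varphi(p)=\varphi(p+h)-\varphi(p)$. The system $M$ has the following terms:

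- $F_{\gamma,\rho}(\varphi(p+h_\pi),\varphi(p),Z_\pi(p))$, for every cell, port $\pi$ and $p\in\Lambda$;
- $\rho Z_{\ell,i}(p)^2$, for $\ell\in\{0,k\}$ and all $i$ and $p$;
- $\mu\varphi(p)^2$, for every cell and $p\in\Lambda^+$.

Thus
$$M(\varphi,Z)=\sum_{\text{cells}}\sum_{\pi}\sum_{p\in\Lambda}\big(\nabla_{h_\pi}\varphi(p)-\gamma Z_\pi(p)\big)^2+2\rho\|Z\|^2+\mu\|\varphi\|^2. \tag{6}$$
Each variable occurs in at most $4n+1$ terms, and labels have $O(n\log m+\log(kD))$ bits. The terms containing a variable belong to at most two cells.

Let $a$ equal $|\Lambda|^{-1/2}$ on the variables $Z_{0,0}(p)$ and zero elsewhere. Let $J$ consist of the variables $Z_{k,0}(p)$. We compare $M^{-1}a$ with the vector $y^\circ=(\varphi^\circ,Z^\circ)$ defined by
$$Z^\circ_{\ell,i}(p)=|\Lambda|^{-1/2}z_{\ell,i},\qquad\varphi^\circ(p)=|\Lambda|^{-1/2}\langle p,(v_\ell)_B\rangle\ \text{ in cell }(\ell,B).$$
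Then $\|y^\circ_J\|=\zeta\,|\langle0|U_k\cdots U_1|0\rangle|$. Since $|\Lambda^+|\le e|\Lambda|$ and $\|p\|\le2m\sqrt n$ on $\Lambda^+$, (4) gives $\|\varphi^\circ\|\le2\gamma m\sqrt n/\rho$.

**Step 3: average differences are nearly linear in the direction.** Fix a cell and any function $\psi$ on $\Lambda^+$. Put
$$s_h=|\Lambda|^{-1/2}\sum_{p\in\Lambda}\nabla_h\psi(p),\qquad\bar s=(s_{qe_i}/q)_{i=1}^n,\qquad\|\nabla\psi\|^2=\sum_\pi\sum_{p\in\Lambda}(\nabla_{h_\pi}\psi(p))^2 .$$
For an input direction, $s_h=\langle h,\bar s\rangle$ by definition.

For an output direction $h$, consider the closed walk that takes $q$ steps $h$ and then one step $-h_iqe_i$ for each $i$. It stays within $\ell_\infty$-distance $q$ of its starting point. Start it at any $p\in\Lambda^-=\{q+1,\dots,m-q\}^n$. The increments of $\psi$ around the walk sum to zero, so
$$\sum_{j=0}^{q-1}\nabla_h\psi(p+jh)-\sum_{i=1}^nh_i\nabla_{qe_i}\psi(p+o_i)=0 .$$
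Here the offsets $o_i$ do not depend on $p$ and satisfy $\|o_i\|_\infty\le q$.

Sum this identity over $p\in\Lambda^-$. Each of the $q+n$ resulting sums runs over a translate of $\Lambda^-$ inside $\Lambda$, which misses at most $(2nq/m)|\Lambda|$ points of $\Lambda$. Cauchy–Schwarz on the missing points gives
$$q\,|s_h-\langle h,\bar s\rangle|\le(q+n)\sqrt{2nq/m}\;\|\nabla\psi\| .$$
Combining this with (5), and using Cauchy–Schwarz over the $n$ output ports, we get
$$\Big|\sum_\pi r_\pi s_{h_\pi}\Big|=\Big|\sum_\pi r_\pi\big(s_{h_\pi}-\langle h_\pi,\bar s\rangle\big)\Big|\le\frac{3n^2}{\sqrt m}\Big(\sum_\pi r_\pi^2\Big)^{1/2}\|\nabla\psi\| . \tag{7}$$

**Step 4: the error.** Let $u=(\psi,\xi)$ be any vector. At $y^\circ$, each bracket in (6) equals $|\Lambda|^{-1/2}r_\pi$. In $u^T(My^\circ-a)$, the coefficient of $\xi_{\ell,i}(p)$ is therefore $\frac12|\Lambda|^{-1/2}$ times the derivative of $E-2z_{0,0}$ in $z_{\ell,i}$, which is zero. What remains is
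$$u^T(My^\circ-a)=\sum_{\text{cells}}\sum_\pi r_\pi s_{h_\pi}+\mu\langle\psi,\varphi^\circ\rangle .$$

From (6) and the triangle inequality,
$$\Big(\sum_{\text{cells}}\|\nabla\psi\|^2\Big)^{1/2}\le\|u\|_M+\sqrt2\gamma\|\xi\|\le\Big(1+\frac\gamma{\sqrt\rho}\Big)\|u\|_M,\qquad\sqrt\mu\,\|\psi\|\le\|u\|_M .$$
By (4), the squares of all residuals sum to at most $1/(2\rho)$. Summing (7) over the cells with Cauchy–Schwarz gives $|u^T(My^\circ-a)|\le\eta\|u\|_M$, where
$$\eta=\frac{3n^2(1+\gamma/\sqrt\rho)}{\sqrt{2\rho m}}+\frac{2\gamma m\sqrt{n\mu}}\rho .$$
Note that $\eta$ does not depend on the number of cells.

Taking $u=y^\circ-M^{-1}a$ gives $\|u\|_M\le\eta$, and so $\|u_J\|\le\eta/\sqrt{2\rho}$. Choose first $m$ and then $1/\mu$ as large enough polynomials in $n$, $1/\rho$ and $1/\varepsilon$. Then $\|u_J\|\le\varepsilon$. Since $M\succeq\min(2\rho,\mu)I$, the size is as claimed. ∎

**Corollary 18 (Encoding Forrelation).** Let $t\ge1$ be an integer, $s=\lceil t/\sqrt\rho\rceil$ and $\nu=2ts$. For $f,g:\{0,1\}^\nu\to\{\pm1\}$ there is an $\mathcal F_\rho$-system $M$ of size $K_0=\mathrm{poly}(2^t,1/\rho)$ such that
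$$\Big|\,\|(M^{-1}a)_J\|-\zeta|\Phi|\,\Big|\le\frac\zeta{100}, \tag{8}$$
where $\Phi=\Phi(f,g)$. The unit vector $a$, the set $J$ and the number $\zeta\in[1/K_0,K_0]$ do not depend on $f$ and $g$. A local query to $M$ uses $O(4^t)$ queries to $f$ and $g$.

*Proof.* Split the $\nu$ qubits into $s$ groups of $2t$. The gate $H^{\otimes2t}$ on one group, optionally preceded by $D_f$ or $D_g$, is a layer with $q=2^t$. So $\Phi$ is an amplitude of a product of $k=3s$ layers, and $k\sqrt\rho\le3t+3\sqrt{\rho_0}$. In Lemma 17 we then have $1/\zeta\le\mathrm{poly}(2^t,1/\rho)$. Take $\varepsilon=\min(1,\zeta/100)$. ∎

## 4 The Complexity of Least Squares with Local $\ell_2$-Regularization

### 4.1 Ordinary Least Squares

We first show that the data matrix adds only polynomial overhead to the cost of inverting the penalty. The row sampling in the proof is standard in quantum-inspired algorithms [CGL+20].

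**Lemma 19 (Adding the data).** There are $\mu,\varepsilon=1/\mathrm{poly}(K/\delta)$ for which the following holds. Suppose $G=(L^TL+\mu I)^{-1}$ is $\varepsilon$-close to a matrix $\widehat G$ that has a sampler with parameter and cost at most $R$. Then $\mathrm{RLS}_\Gamma(K,\delta)$ can be solved classically in time $\mathrm{poly}(R,K/\delta)$.

*Proof.* Put $\delta'=\delta/20$. Draw $s$ rows $a_i$ of $A$ independently, with probabilities $\pi_i=\|a_i\|^2/\|A\|_F^2$. Scale each row, and the matching entry of $b$, by $(s\pi_i)^{-1/2}$. Call the results $\widetilde A$ and $\widetilde b$. If $A=0$, skip this step.

We always have $\|\widetilde A\|_F=\|A\|_F$. Computing second moments gives
$$\mathbb E\|\widetilde A^T\widetilde A-A^TA\|_F^2\le\frac{K^4}s,\qquad\mathbb E\|\widetilde A^T\widetilde b-A^Tb\|^2\le\frac{K^2}s,\qquad\mathbb E\|\widetilde b\|^2\le1 .$$
With probability at least $1-3\delta'$, each of these three quantities is at most $1/\delta'$ times the stated bound. Assume that this happens.

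Put
$$W=A^TA+L^TL,\quad h=A^Tb+L^Tc,\qquad\widetilde W=\widetilde A^T\widetilde A+L^TL+\mu I,\quad\widetilde h=\widetilde A^T\widetilde b+L^Tc .$$
The vector $\widetilde x=\widetilde W^{-1}\widetilde h$ satisfies
$$\widetilde x-x=\widetilde W^{-1}\big((\widetilde h-h)-(\widetilde W-W)x\big).$$
Take $s$ and $1/\mu$ to be large enough polynomials in $K/\delta$. By promise 3, $\|\widetilde W^{-1}\|\le2K$ and $\|\widetilde x-x\|\le\delta'\|x\|$.

The Woodbury identity gives
$$\widetilde x=G(\widetilde h-\widetilde A^Ty),\qquad y=(I+\widetilde AG\widetilde A^T)^{-1}\widetilde AG\widetilde h\in\mathbb R^s .$$
By Lemma 7, the rows of $\widetilde A$ and the vector $\widetilde h$ have samplers with polynomial parameter and cost. So every entry of $\widetilde A\widehat G\widetilde A^T$ and of $\widetilde A\widehat G\widetilde h$ has an unbiased estimator with second moment $R^2\,\mathrm{poly}(K/\delta)$. By averaging, we estimate all of them to within $\varepsilon$, with total failure probability $\delta'$. We then solve the resulting $s\times s$ system and call its solution $\widehat y$.

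We have $I+\widetilde AG\widetilde A^T\succeq I$. The quantities $s$, $\|G\|$, $\|\widetilde A\|$ and $\|\widetilde h\|$ are at most $\mathrm{poly}(K/\delta)$, independently of $\varepsilon$. So for a small enough inverse polynomial $\varepsilon$ we have $\|\widehat y-y\|\le\varepsilon\,\mathrm{poly}(K/\delta)$, and the vector
$$\widehat x=\widehat G(\widetilde h-\widetilde A^T\widehat y)$$
satisfies $\|\widehat x-x\|\le2\delta'\|x\|$.

By Lemma 7, $\widehat x$ has a sampler with parameter and cost $R\,\mathrm{poly}(K/\delta)$. Apply Lemma 8 with $\beta=1/(2K)$ and error $\delta'$. Stop the whole algorithm if it exceeds $1/\delta'$ times the bound on its expected running time. By (1), the total error is at most $10\delta'\le\delta$. ∎

**Theorem 20 (Trichotomy for regularized least squares).** Fix a family $\Gamma$. A quantum algorithm solves $\mathrm{RLS}_\Gamma(K,\delta)$ at cost $\mathrm{poly}(K,\log(1/\delta))$. For classical randomized algorithms the following hold, with constants depending on $\Gamma$.

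1. If $\Gamma$ has type I, time $(K/\delta)^{O(1)}$ suffices.
2. If $\Gamma$ has type II, time $(K/\delta)^{O(\log(K/\delta))}$ suffices. For $\delta=1/10$, $K^{\Omega(\log K)}$ queries are necessary.
3. If $\Gamma$ has type III, time $2^{(K/\delta)^{O(1)}}$ suffices. For $\delta=1/10$, $2^{K^{\Omega(1)}}$ queries are necessary. The decision version is BQP-complete.

The hardness statements hold even when $A$ has one row, $c=0$ and $L^TL\succeq I/K$.

*Proof.* The quantum bound is Lemma 4. The classical upper bounds follow from Lemmas 12 and 19.

**From systems to regression instances.** Let $\Gamma$ have type II or III, so that one of its forms has a nonzero kernel. Suppose we have a system $M$ of size $K_0$ over a fixed set of forms that $\Gamma$ expresses. Suppose it satisfies (8) for some real number $\Phi$, with $\zeta\in[1/K_0,K_0]$.

Apply Lemma 15 with $\varepsilon=\min(1,\zeta/100)$. The norm of the solution on $J$ is then at least $0.58\zeta$ if $\Phi\ge3/5$, and at most $0.03\zeta$ if $|\Phi|\le1/100$. Next apply Lemma 16 with $\beta=\zeta/8$, to get $M'$, $a'$ and $J'$.

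Let $L$ be the $\Gamma$-penalty with $L^TL=M'$. Take $A=a'^T$, $b=1$ and $c=0$. By the Sherman–Morrison formula, the solution is
$$x=(a'a'^T+M')^{-1}a'=\frac{M'^{-1}a'}{1+a'^TM'^{-1}a'} .$$
Also $\|x\|\ge\|a'\|/\|a'a'^T+M'\|$. So this is a valid instance with $K=\mathrm{poly}(K_0)$.

In the two cases, $\mathcal D_x(J')\ge8/9$ and $\mathcal D_x(J')\le1/17$, respectively. One sample with error $1/10$ therefore distinguishes them with probability greater than $2/3$.

**Type II.** By Lemma 14, $\Gamma$ expresses some $F_{\gamma,\rho}$. Apply Corollary 18 with these constants. We obtain instances with parameter $2^{O(t)}$ that encode Forrelation on $\nu=\Omega(t^2)$ bits. The data $A,b,c$ do not depend on $f$ and $g$, and a query to $L$ costs $2^{O(t)}$ queries to them.

By Theorem 5, a classical algorithm makes $2^{\Omega(t^2)}$ queries. The promises only weaken as $K$ grows, so for every large $K$ we may take $t=\Theta(\log K)$.

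**Type III.** Let $U_1,\dots,U_k$ be gates, each of which is a signed permutation matrix or $H\otimes H$ on two qubits. Consider
$$M(y_0,\dots,y_k)=\|y_0\|^2+\sum_{\ell=1}^k\|y_\ell-U_\ell y_{\ell-1}\|^2 .$$
The entries of $H\otimes H$ are $\pm\frac12$. So the terms of $M$ are squares of rational linear forms from a fixed finite list, and $\Gamma$ expresses them by Lemma 14. Each variable occurs in at most five terms. The triangle inequality and Cauchy–Schwarz give $\|y_\ell\|^2\le(k+1)M(y)$, so $M\succeq(k+1)^{-2}I$.

Let $a$ be the basis vector for coordinate $0$ of $y_0$, and let $J$ consist of coordinate $0$ of $y_k$. The solution $M^{-1}a$ is $y_\ell=U_\ell\cdots U_1|0\rangle$. Hence (8) holds with $\zeta=1$ and $\Phi=\langle0|U_k\cdots U_1|0\rangle$.

For the query bound, use the Forrelation circuit with $\nu$ even. Then $K=\mathrm{poly}(\nu)$, and a local query costs $O(1)$ queries to $f$ and $g$. Theorem 5 gives the lower bound $2^{K^{\Omega(1)}}$.

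For BQP-hardness, take a circuit $C$ of NOT, Toffoli and Hadamard gates that accepts with probability at least $3/5$ or at most $1/100$. Deciding which is BQP-hard [Aha03]. Replace each Hadamard gate by $H\otimes H$, with the second factor acting on a dummy qubit. Now run $C$, copy its output bit to a fresh qubit, run $C^{-1}$, and flip the fresh qubit. The amplitude from $|0\rangle$ to $|0\rangle$ equals the acceptance probability of $C$.

All our transformations are local, so they yield polynomial-size circuits for the oracles and for $J'$. The row $A$ has two nonzero entries. The weights may be rounded to polynomially many bits, because the system is polynomially conditioned. Membership in BQP is Lemma 4. ∎

### 4.2 Weighted and Generalized Least Squares

We now let the coefficients be arbitrary and restrict only their number. In the problem $\mathrm{GLS}(K,\kappa_\Omega,\delta)$, where $2\le\kappa_\Omega\le K$, the vector $x$ minimizes
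$$(Bx-c)^T\Omega^{-1}(Bx-c).$$
The task is again to sample within distance $\delta$ of $\mathcal D_x$. We can list the nonzero entries in any row or column of $B$ and $\Omega$, and we have sampling access to $c$. The promises are:

- $B$ is two-sparse, with at most $K$ nonzero entries per column, each of absolute value at most $K$.
- $\Omega$ has at most $K$ nonzero entries per row, and $I/\kappa_\Omega\preceq\Omega\preceq I$.
- $B^T\Omega^{-1}B\succeq I/K$, $\|c\|\le1$, $\|x\|\ge1/K$, and indices have at most $K$ bits.

A ridge or graph penalty is included by appending its rows to $B$, with identity covariance.

**Theorem 21 (Weighted and generalized least squares with two-sparse designs).** A quantum algorithm solves $\mathrm{GLS}(K,\kappa_\Omega,\delta)$ at cost $\mathrm{poly}(K,\log(1/\delta))$. For classical randomized algorithms the following hold, with absolute constants.

1. If $\Omega$ is diagonal, time $(K/\delta)^{O(1)}$ suffices.
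2. In general, time $(K/\delta)^{O(\sqrt{\kappa_\Omega}\log(K/\delta))}$ suffices.
3. There is $c_0>0$ such that, for $2\le\kappa_\Omega\le K^{c_0}$ and $\delta=1/10$, $K^{\Omega(\sqrt{\kappa_\Omega}\log K)}$ queries are necessary. This holds even if the covariance matrix is block diagonal with blocks of size at most two.

*Proof.* The quantum algorithm block-encodes $\Omega^{-1}$, then $B^T\Omega^{-1}B$, and then the inverse of that product. It finishes as in Lemma 4. Every normalization and condition number involved is $\mathrm{poly}(K)$.

For the classical algorithms, let $\mu=\delta/(20K)$ and
$$x_\mu=(B^T\Omega^{-1}B+\mu I)^{-1}B^T\Omega^{-1}c=B^T(BB^T+\mu\Omega)^{-1}c .$$
Then $\|x_\mu-x\|\le\mu K\|x\|$. By (1) and Lemma 8, it suffices to build a sampler for a vector within $\delta/(20K)$ of $x_\mu$. As before, we stop the algorithm at $O(1/\delta)$ times its expected running time.

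*Part 1.* If $\Omega$ is diagonal, then $\Omega^{-1/2}B$ is two-sparse. Apply Lemmas 9 and 7 to the first expression for $x_\mu$.

*Part 2.* Use the second expression. The matrices $M=BB^T+\mu\Omega$ and $M_0=BB^T+\mu I$ satisfy (2) with $\theta=1/\kappa_\Omega$. By Lemmas 7 and 9, both $M$ and
$$M_0^{-1}=\mu^{-1}\big(I-B(B^TB+\mu I)^{-1}B^T\big)$$
have samplers with parameter and cost $\mathrm{poly}(K/\delta)$. Apply Lemma 10 with $\varepsilon=1/\mathrm{poly}(K/\delta)$.

*Part 3.* Put
$$\alpha=\frac{\kappa_\Omega-1}{\kappa_\Omega+1},\qquad\rho=\frac1{\alpha^2}-1=\frac{4\kappa_\Omega}{(\kappa_\Omega-1)^2}\in\Big[\frac4{\kappa_\Omega},\frac{16}{\kappa_\Omega}\Big].$$
Expanding both sides shows that $F_{1,\rho}(y_1,y_2,z)=r^T\Omega_0^{-1}r$, where
$$r=\sqrt{1-\alpha}\begin{pmatrix}y_1-y_2\\ z/\alpha\end{pmatrix},\qquad\Omega_0^{-1}=\frac1{1-\alpha}\begin{pmatrix}1&-\alpha\\-\alpha&1\end{pmatrix}.$$
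The eigenvalues of $\Omega_0^{-1}$ are $1$ and $\kappa_\Omega$. So a coupled difference is the loss of two correlated two-sparse observations.

Apply Corollary 18 with $\gamma=1$ and $\rho_0=8$. Then apply Lemma 16 with the stencil $(1,-1)$ and $\beta=\zeta/8$. The resulting system can be written as $M'=B^T\Omega^{-1}B$. Each coupled difference contributes two rows with covariance $\Omega_0$, and every other term contributes one row with variance $1$.

Every variable $j$ in the support of $a'$ has a ridge term of its own, with some weight $w_j$. Let $c$ be the unit vector that is proportional to $a'_j/\sqrt{w_j}$ on these rows and vanishes elsewhere. It does not depend on $f$ and $g$. Then $B^T\Omega^{-1}c$ is a multiple of $a'$, by a factor that is at least inverse polynomial. So $x$ is proportional to $M'^{-1}a'$, and all the promises hold with parameter $(2^t\kappa_\Omega)^C$ for an absolute constant $C$.

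Take $c_0=1/(2C)$ and $t=\lfloor c_0\log_2K\rfloor$. One sample decides Forrelation on $\nu$ bits, where
$$\nu\ge\frac{2t^2}{\sqrt\rho}\ge\frac{t^2\sqrt{\kappa_\Omega}}2 .$$
Each query costs $\mathrm{poly}(K)$ queries to $f$ and $g$, so Theorem 5 gives the claim. ∎

## 5 Future Directions

Our polynomial algorithms have large exponents, and for type I the exponent depends on $\Gamma$. Substantial polynomial quantum speedups may remain there, and it would be useful to determine them.

The lower bounds choose the placement of the stencils freely. In particular, Lemma 17 uses grids of growing dimension. A classification for restricted geometries would say more about particular applications. Another extension is to vector-valued variables whose components cannot be penalized separately, as in elasticity and synchronization problems.

Finally, the hardness of type II is a statement about queries. It would be interesting to find a natural restricted model of quantum computation for which these families are complete.

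## Appendix A: Algorithmic Primitives

**Proof of Lemma 7.** By Cauchy–Schwarz, $\sum_t|t|\,p(i,j,t)\le\tau$ for any $\tau$-sampler. So all the sums below converge absolutely.

1. $\mathsf{Row}(i)$ returns the value $v_i$, and fails if $v_i=0$. $\mathsf{Col}$ draws $i$ from $\mathcal D_v$ and returns $(i,v_i)$.

2. Pad each list of nonzero entries to $s$ slots. An empty slot means failure. $\mathsf{Row}(i)$ picks a uniform slot and returns $(j,sX_{ij})$. $\mathsf{Col}(j)$ picks a uniform slot and returns $(i,sX_{ij})$ with probability $X_{ij}^2/h^2$. This is correct because $\frac1s\cdot\frac{X_{ij}^2}{h^2}=\frac1s\cdot\frac{(sX_{ij})^2}{(sh)^2}$.

3. Exchange the two procedures, and replace each value $t$ by $t'=\tau^2/t$. The new row probability is $p'=pt^2/\tau^2$. It satisfies $p't'=pt$ and $p't'^2/\tau^2=p$, as required.

4. $\mathsf{Row}$ runs the row procedure of $X$, feeds the resulting index to that of $Y$, and multiplies the two values. $\mathsf{Col}$ runs the column procedures in the opposite order. A path with row probability $pp'$ and value $tt'$ has column probability $pp'(tt')^2/(\tau\tau')^2$. Summing $pp'tt'$ over all paths gives the entry of $XY$.

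5. Put $\pi_k=|\alpha_k|\tau_k/\tau$. Both procedures pick $k$ with probability $\pi_k$, run the corresponding procedure for $X_k$, and multiply its value by $\alpha_k/\pi_k$. The means are correct. The column probabilities are correct because $(\alpha_kt/\pi_k)^2/\tau^2=t^2/\tau_k^2$.

6. The value returned by $\mathsf{Row}$ is unbiased. The probabilities of $\mathsf{Col}$ sum to at most one, so $\sum_tp\,t^2\le\tau^2$. ∎

**Proof of Lemma 15.** Let $G$ and $G'$ express $F$. For $\eta\in(0,1]$, put
$$G_\eta(y,y')=G(y,y')+\eta^{-1}G'(y,y')+\eta\|y'\|^2,\qquad F_\eta(y)=\min_{y'}G_\eta(y,y').$$
Then $G_\eta$ is a $\Gamma$-system. We claim that $|F_\eta(y)-F(y)|\le C\eta\|y\|^2$ for a constant $C\ge1$.

For the upper bound, the minimizer in Definition 13 can be chosen to depend linearly on $y$. Substituting it into $G_\eta$ gives $F_\eta(y)\le F(y)+O(\eta)\|y\|^2$.

For the lower bound, write $G'(y,y')=\|S_1y+S_2y'\|^2$. By assumption, $S_1y$ lies in the range of $S_2$. For any $y'$, the vector $y''=y'-S_2^+(S_1y+S_2y')$ therefore satisfies $G'(y,y'')=0$ and $\|y''-y'\|=O(G'(y,y')^{1/2})$. Since $\sqrt G$ is a seminorm, there is a constant $C_1$ with
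$$\sqrt{F(y)}\le\sqrt{G(y,y'')}\le\sqrt{G(y,y')}+C_1\sqrt{G'(y,y')}\le\sqrt{1+C_1^2\eta}\,\sqrt{G_\eta(y,y')}.$$
Hence $F_\eta\ge F/(1+C_1^2\eta)$, which proves the claim.

Now replace each term $w_eF_e$ of $M$ by $w_e$ times the corresponding $G_\eta$, with fresh auxiliary variables. Call the result $\widetilde M$. Its Schur complement on the old variables is $M_\eta=\sum_ew_e(F_e)_\eta$, and $\|M_\eta-M\|\le C\eta K_0^2$.

Take $\eta=\varepsilon/(2CK_0^4)$. Then $M_\eta\succeq I/(2K_0)$ and $\|M_\eta^{-1}-M^{-1}\|\le\varepsilon$. The matrix $M_\eta^{-1}$ is the block of $\widetilde M^{-1}$ on the old variables.

Finally, $\widetilde M(y,y')\ge\|y\|^2/(2K_0)$ and $\widetilde M(y,y')\ge\eta\|y'\|^2/K_0$. Averaging these two bounds gives $\widetilde M\succeq I/\mathrm{poly}(K_0/\varepsilon)$. The weights, the numbers of terms per variable and the label lengths are also polynomially bounded. ∎
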